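# Doubly Robust Self-Play: Optimal Last-Iterate Learning from Pairwise Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that collects preference data by self-play must also answer prompts with the policy that generates those data. We ask whether this policy can be nearly unbeatable at every round, at the optimal statistical rate, for an arbitrary policy class and arbitrary preferences. This was recently shown for matrix games. For a class of $N$ policies over $K$ responses, known methods give the rate $t^{-1/3}$, depend polynomially on $N$, or require a correct preference model. We obtain $\tilde O(\sqrt{K\log N/t})$ at all rounds $t$, with no assumption on the preferences and with both responses drawn independently from the current policy. Given a preference model with a known error bar, the bound is multiplied by the size of that error. Both rates are minimax optimal up to logarithmic factors.

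## 1 Introduction

Pairwise preferences need not be transitive, so a class of policies may have no best member. The standard target is then a *von Neumann winner*, a randomized policy that no member of the class beats on average [1]. It underlies contextual dueling bandits and Nash learning from human feedback [2, 3]. It is usually learned by self-play, in which the learner generates two responses to each prompt and observes a comparison.

This paper concerns the quality of the policy that generates those responses. A *last-iterate* guarantee requires it to be an approximate von Neumann winner at every round, which prevents the learner from setting rounds aside for exploration. Each existing result has one of three limitations (see Table 1).

1. **Guarantees on average only.** Sparring Exp4.P [1] has the optimal rate for an arbitrary class. Its guarantee concerns the average of the played policies, and that average is not itself played.
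2. **A correct preference model.** MinMaxDB [4] bounds the sum of the per-round gaps. It requires the true preferences to lie in a known class $\mathcal F$.
3. **No generalization across prompts.** The last-iterate rate $t^{-1/2}$ is known for matrix games [5, 6]. Treating policies as actions makes these bounds polynomial in $N$.

We remove all three, starting from the doubly robust (DR) preference estimator of Xu et al. [7]. That estimator corrects a preference model with importance-weighted residuals, and it uses each comparison in both orders. It was designed for offline alignment against a fixed reference policy. We extend it to a moving opponent and use its antisymmetry to drive self-play. Our contributions are as follows.

- We give an algorithm, doubly robust self-play (DRSP), with the *minimax last-iterate rate* for arbitrary finite policy classes, up to logarithms (Theorems 2 and 6, Corollary 4). It extends to contextual zero-sum games (Corollary 5).
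- We show that the error of a preference model *multiplies* this rate. Errors in the response probabilities enter only through their product with the model's bias (Theorem 2, Corollary 3).

**Table 1.** Bounds after $t$ rounds, ignoring logarithmic factors in $K$ and $t$. The model error $\bar\sigma$ can always be taken to be $1$.

| Method | Needs a correct model | Quantity controlled | Bound |
|---|---|---|---|
| Sparring Exp4.P [1] | no | gap of an unplayed average | $\sqrt{K\log N/t}$ |
| The same, run on a fraction of rounds | no | gap of the played policy | $(K\log N/t)^{1/3}$ |
| MinMaxDB [4] | yes | mean of per-round gaps | $\sqrt{K\log\lvert\mathcal F\rvert/t}$ |
| Zhang [6], with policies as actions | no | gap of the played policy | $\sqrt{N/t}$, up to logarithms |
| **DRSP** | no | gap of the played policy | $\bar\sigma\sqrt{K\log N/t}$ |

## 2 Related Works

**Contextual dueling bandits.** Dudík et al. [1] introduced the model. Saha and Krishnamurthy [4] introduced a stronger regret, in which the opponent may change at every round, and controlled it under realizability. Recent oracle-efficient algorithms for adversarial contextual bandits [8] control regret against one fixed policy. Our guarantee holds against the best opponent in the class at each round, without realizability.

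**Last-iterate convergence.** In matrix games with $d$ actions and bandit feedback, Fiegel et al. [9] obtain the rate $t^{-1/4}$, up to logarithms, when the opponent's action is hidden. With observed actions, Hait et al. [5] obtain $\tilde O(d^2/\sqrt t)$. Zhang [6], the closest work, asks whether the minimax rate in both $d$ and $t$ is attainable and shows that it is. We answer this question for policy classes.

Playing the running average of an internal learner is an idea of Cai et al. [10]. We claim no novelty for it, or for combining it with corrected multiplicative weights in matrix games. The new difficulty is that importance weights become large at different times on different prompts.

**Doubly robust methods.** DR estimation for contextual bandits appears in [11], and dropping the correction when its weight is large appears in [12]. Wei et al. [13] use loss predictors in contextual bandits and replace actions that the predictor rules out. Lemma 1 is a game-theoretic version of their remapping.

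Our weight update is Prod [14], with an optimistic bonus as in [15] and a variance correction in the spirit of [16]. The construction of that correction is our main technical contribution. It was suggested by pathwise proofs of Doob's maximal inequality [17].

## 3 Preliminaries: Data, Modeling and Baseline Algorithms

**Data generating process.** Prompts lie in a countable set and responses lie in a finite set $\mathcal Y$. A policy maps each prompt to a distribution on $\mathcal Y$. Round $t$ has three steps.

1. The learner chooses a policy $q_t$ using the past.
2. A prompt $X_t$ is drawn from a fixed unknown distribution, independently of the past. Two responses $A_t,B_t$ are drawn independently from $q_t(\cdot|X_t)$.
3. The learner observes feedback $Z_t\in[-1,1]$, whose law depends only on $(X_t,A_t,B_t)$.

The mean feedback $g^*$ satisfies $g^*(x,a,b)=-g^*(x,b,a)$. Binary preferences correspond to $Z_t=\pm1$.

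We omit the prompt when it is fixed. For distributions $\rho,p$ on $\mathcal Y$, we write $g(\rho,p)=\sum_{a,b}\rho(a)p(b)g(a,b)$ and $\langle\rho,f\rangle=\sum_a\rho(a)f(a)$. Given a class $\Pi$ of $N$ policies, define
$$M(\pi,q)=\mathbb E_X\,g^*\big(X,\pi(\cdot|X),q(\cdot|X)\big),\qquad \mathrm{Gap}(q)=\max_{\pi\in\Pi}M(\pi,q).$$
The goal is to make $\mathrm{Gap}(q_t)$ small for every $t$.

**Modeling.** The algorithm takes three inputs:

- a base policy $\mu$ that covers $\Pi$ up to a factor $K$;
- an antisymmetric preference model $\hat g$, with an error bar $\sigma(x)$ whose root mean square is at most $\bar\sigma$;
- a model $\hat q_t$ of the current reference policy $q_t$, useful when exact probabilities are costly to evaluate.

Section 5 states the conditions on these inputs. They always hold for the *default inputs*: $\mu$ uniform, $K=|\mathcal Y|$, $\hat g=0$, $\sigma=\bar\sigma=1$ and $\hat q_t=q_t$.

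**Baseline algorithms.** One can run Sparring Exp4.P on a random fraction $\gamma$ of the rounds and play its average otherwise. The played policy then has gap $\tilde O(\gamma+\sqrt{K\log N/(\gamma t)})$. The best $\gamma$ gives the rate $t^{-1/3}$ in Table 1. Even this requires a coin shared by the two responses, which our protocol does not allow.

## 4 Doubly Robust Evaluation and Self-Play

DRSP keeps positive weights $W_t$ on $\Pi$ that sum to one. It converts them into a *checkpoint* policy $p_t$ and plays
$$q_t=\frac1t\sum_{s\le t}p_s. \tag{1}$$
It must therefore evaluate policies against $p_t$ using data generated by $q_t$.

For $\tau\in\{2,4,8,\dots\}$, *epoch $\tau$* consists of the rounds $\tau/2\le t<\tau$. Given $\delta\in(0,1)$, set
$$\ell_\tau=3\log(2K\tau),\qquad \Lambda_\tau=\log\frac{3N\tau}{\delta},\qquad \eta_\tau=\frac1{\bar\sigma}\sqrt{\frac{\Lambda_\tau}{K\tau\ell_\tau^3}}.$$
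Below, $t$ lies in epoch $\tau$ and $\eta=\eta_\tau$. A fraction with denominator zero is read as $+\infty$.

**Checkpoints.** The preference model first replaces those policies that are clearly poor on a given prompt. This reduces all remaining payoffs to the scale of the model's error.

**Lemma 1.** *Fix a prompt, positive weights $W$ summing to one, and $\lambda>0$. There are distributions $\pi^\sharp\in\mathrm{conv}\{\rho(\cdot|x):\rho\in\Pi\}$, one for each $\pi\in\Pi$, such that $p=\sum_\pi W(\pi)\pi^\sharp$ satisfies the following for every $\pi$:*

*(i) $|\hat g(\pi^\sharp,p)|\le\lambda$ and $\hat g(\pi,p)\le\lambda$;*

*(ii) $\hat g(\pi^\sharp,p)+\langle\pi^\sharp,f\rangle\ge\hat g(\pi,p)+\langle\pi,f\rangle$ whenever $\max_a|f(a)|\le\lambda/2$.*

*They can be found by linear programming. If $\hat g=0$, the construction gives $\pi^\sharp=\pi$.*

We define $\pi_t^\sharp$ and $p_t$ on every prompt by Lemma 1, with $W=W_t$, $\lambda=250\sigma(x)$ and a fixed tie-breaking rule.

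**DR estimator.** Define the symmetric functions
$$v_t(a,b)=K\,\frac{\mu(a)p_t(b)+\mu(b)p_t(a)}{\hat q_t(a)\hat q_t(b)},\qquad e_t(a,b)=\min\{\sigma,\ \eta\sigma^2v_t(a,b)\}.$$
The first bounds the importance weights. The second will bound the resulting estimation cost. Let $R_t=Z_t-\hat g(A_t,B_t)$ be the residual, and let $\bar R_t=R_t\,\mathbb I\{\eta v_t(A_t,B_t)|R_t|\le1/2\}$. We estimate $g^*(\rho,p_t)$ by
$$\psi_t(\rho)=\hat g(\rho,p_t)+\frac{\rho(A_t)p_t(B_t)-\rho(B_t)p_t(A_t)}{2\hat q_t(A_t)\hat q_t(B_t)}\,\bar R_t. \tag{2}$$
With $p_t=\hat q_t$ and no truncation, the second term is the augmentation term of [7].

The estimator is linear in $\rho$, and $\psi_t(p_t)=0$ *on every sample*. Estimation noise therefore moves weight between policies without changing the total.

**Variance correction.** The estimation cost involves a product of two ratios $p_t/q_t$, one for each response. By (1), each ratio is small on average over time, but their product need not be.

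We give every policy a bonus proportional to its estimation cost. We pay for the bonuses with charges $d_t(a)$ on the responses. The charges must cover the bonuses in every round, while their sum over time stays small for every fixed response.

The construction is made separately on each prompt. Put $\epsilon_\tau=\eta_\tau\sigma K$. Call $a$ *heavy* if $p_t(a)\ge\mu(a)/\tau$. Let $r_t(a)=p_t(a)/\hat q_t(a)$ for heavy $a$, and $r_t(a)=0$ otherwise.

Each response has a level $m_t(a)$, reset to $1$ at the start of each epoch. A response is *flagged* when its ratio exceeds its level, and its level then rises:
$$F_t=\{a:r_t(a)>m_t(a)\},\qquad m_{t+1}(a)=m_t(a)+\frac{p_t(a)\,\mathbb I\{a\in F_t\}}{\epsilon_\tau\tau\ell_\tau\,\mu(a)}. \tag{3}$$
Finally, let
$$c_t(a)=\min\{1,\ \epsilon_\tau\langle\mu,m_t\rangle r_t(a)\},\qquad u_t(a)=\min\Big\{1,\ \frac{6\epsilon_{2\tau}\ell_{2\tau}^2\,\mu(a)}{\hat q_t(a)}\Big\},$$
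$$d_t(a)=2\sigma\Big[\frac1\tau+c_t(a)+2\,\mathbb I\{a\in F_t\}-p_t(F_t)+4\langle p_t,u_t\rangle-4u_t(a)\Big]. \tag{4}$$

The term $c_t$ pays for pairs of unflagged responses. A flagged response pays a flat fee. Half of the fee covers its own pairs, and the other half is returned to all responses to offset later charges $c_t$. The credit $u_t$ pays each response's fees one epoch in advance.

**Self-play update.** At the start of each epoch, reset $W_t$ to be uniform. After round $t$, compute at the prompt $X_t$
$$y_t(\pi)=\psi_t(\pi_t^\sharp)+8\big[e_t(\pi_t^\sharp,p_t)-\langle\pi_t^\sharp,d_t\rangle\big] \tag{5}$$
if $\eta\sigma(X_t)\le1/1600$. Otherwise set $y_t(\pi)=0$. Then update
$$W_{t+1}(\pi)\ \propto\ W_t(\pi)\,\big(1+\eta y_t(\pi)\big). \tag{6}$$
Lemma 9 shows that the weights remain positive.

## 5 Theoretical Analysis

Theorem 2 bounds the gap of every played policy. It yields double robustness (Corollary 3) and guarantees for dueling bandits and zero-sum games (Corollaries 4 and 5). Theorem 6 gives the matching lower bound. Throughout, $C$ denotes a universal constant and $\|f\|^2=\mathbb Ef(X)^2$.

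**Assumption 1 (Coverage).** The known policy $\mu$ has full support, and $\pi(a|x)\le K\mu(a|x)$ for all $\pi\in\Pi$, $x$ and $a$.

**Assumption 2 (Error bar).** The function $\sigma>0$ and the number $\bar\sigma\ge\|\sigma\|$ are known, and $\mathbb E[(Z-\hat g(x,a,b))^2\mid x,a,b]\le\sigma(x)^2$ for all $x,a,b$.

**Assumption 3 (Reference model).** The model $\hat q_t$ is determined before round $t$. For a fixed function $\kappa\le1/3$, it satisfies $|q_t(a|x)-\hat q_t(a|x)|\le\kappa(x)\hat q_t(a|x)$ for all $t,x,a$.

Let $\beta(x)=\max_{a,b}|\hat g(x,a,b)-g^*(x,a,b)|$ be the bias of the preference model. Jensen's inequality gives $\beta\le\sigma$. The algorithm uses neither $\beta$ nor $\kappa$.

**Theorem 2 (Last-iterate gap).** *Under Assumptions 1–3, with probability at least $1-\delta$, for all $t\ge1$,*
$$\mathrm{Gap}(q_t)\le C\bar\sigma\min\Bigg\{1,\ \sqrt{\frac{K\log^3(2Kt)\,\log(3Nt/\delta)}{t}}\Bigg\}+3\|\kappa\|\,\|\beta\|.$$

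Both terms are products. The first multiplies the prediction error of the preference model by the model-free rate. The second multiplies the errors of the two models, as in the offline bound of [7]. The response set enters only through the coverage constant $K$, which may be much smaller than $|\mathcal Y|$.

**Corollary 3 (Doubly robust convergence).** *Under Assumptions 1–3, suppose that on each prompt either $\hat q_t=q_t$ for all $t$, or $\hat g=g^*$. Then the bound of Theorem 2 holds without its second term.*

The default inputs answer the question posed in the introduction.

**Corollary 4 (Agnostic dueling bandits).** *For any preferences and any $N$ policies over $K$ responses, DRSP with the default inputs plays mixtures of policies in $\Pi$. With probability at least $1-\delta$, for all $t$ and $T$,*
$$\mathrm{Gap}(q_t)=\tilde O\Big(\sqrt{K\log(3N/\delta)/t}\Big),\qquad \sum_{t\le T}\max_{\pi\in\Pi}M(\pi,q_t)=\tilde O\Big(\sqrt{KT\log(3N/\delta)}\Big).$$

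Here the maximum is inside the sum, whereas in the regret of [1] it is outside.

The game need not be symmetric. Consider a contextual zero-sum game with payoffs in $[-1,1]$, where each player has at most $K$ actions and a class $\Pi_i$ of at most $N$ policies. In round $t$ the learner chooses policies $q_{1,t}$ and $q_{2,t}$. The two actions are drawn independently, and the learner observes the context, both actions and a noisy payoff. Let $U$ denote the expected payoff.

**Corollary 5 (Contextual zero-sum games).** *There is an algorithm such that, with probability at least $1-\delta$, for all $t$,*
$$\max_{\pi_1\in\Pi_1}U(\pi_1,q_{2,t})-\min_{\pi_2\in\Pi_2}U(q_{1,t},\pi_2)\le C\sqrt{\frac{K\log^3(2Kt)\log(3Nt/\delta)}{t}}.$$

With one context and $N=K$, this recovers the matrix-game rate up to logarithms. We end with a lower bound, obtained from the standard multi-armed bandit construction [15].

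**Theorem 6 (Lower bound).** *Let $N\ge K\ge2$ and $t\ge1$ be integers, let $\bar\sigma\in(0,1]$, and put $d=\lfloor\log N/\log K\rfloor$. Consider any learner that makes $t$ comparisons of its choice and then outputs any policy $q$. There is an instance with $K$ responses and at most $N$ policies, satisfying Assumptions 1 and 2, on which*
$$\mathbb E\,\mathrm{Gap}(q)\ge\frac{\bar\sigma}{16}\min\Big\{1,\sqrt{Kd/t}\Big\}.$$

This lower bound allows unrestricted exploration. Requiring every played policy to be good therefore costs at most logarithmic factors.

## 6 Discussion

Self-play with independent responses can attain the minimax rate at every round, for an arbitrary finite policy class. The DR estimator has two roles in this result. Its residual form makes the rate proportional to the model's error. Its antisymmetry reduces the control of variance to a deterministic problem on each prompt.

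The result is statistical, and we report no experiments. The computation per round is polynomial in $N$, $|\mathcal Y|$ and $t$, and we do not give an oracle-efficient version. The played policy is stored as a collection of checkpoints. The improvement from a preference model requires a valid error bar. We have not optimized the constants or the powers of the logarithms.

# Appendix

## A Technical Proof

Sums over $\tau$ range over $\{2,4,8,\dots\}$. Assumption 1 and Lemma 1 give $\pi_t^\sharp\le K\mu$ and $p_t\le K\mu$. Assumption 3 gives
$$\tfrac34q_t\le\hat q_t\le\tfrac32q_t. \tag{7}$$
The functions $p_t,\hat q_t,e_t,d_t$ are defined on all prompts and are determined before round $t$.

### A.1 Proof of Lemma 1

For a row-stochastic matrix $\Gamma$ indexed by $\Pi\times\Pi$, put
$$p_\Gamma=\sum_{\pi,\rho}W(\pi)\Gamma(\pi,\rho)\,\rho,\qquad k(\Gamma)=\lambda\sum_\pi W(\pi)\big(1-\Gamma(\pi,\pi)\big).$$
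The function $J(\Gamma',\Gamma)=\hat g(p_{\Gamma'},p_\Gamma)-k(\Gamma')+k(\Gamma)$ is antisymmetric and affine in each argument. By the minimax theorem, this game has value zero. Linear programming therefore yields a $\Gamma$ with $J(\Gamma',\Gamma)\le0=J(\Gamma,\Gamma)$ for all $\Gamma'$.

Set $\pi^\sharp=\sum_\rho\Gamma(\pi,\rho)\rho$, so that $p=p_\Gamma$. The maximization over $\Gamma'$ separates across rows, and $W(\pi)>0$. Hence row $\pi$ of $\Gamma$ is supported on the maximizers of
$$\rho\mapsto\hat g(\rho,p)-\lambda\,\mathbb I\{\rho\ne\pi\}.$$
When $\hat g=0$, the only maximizer is $\pi$.

Let $g_{\max}=\max_{\rho\in\Pi}\hat g(\rho,p)$. Every number $\hat g(\pi^\sharp,p)$ lies in $[g_{\max}-\lambda,g_{\max}]$. Their $W$-average is $\hat g(p,p)=0$. Thus $0\le g_{\max}\le\lambda$, which proves (i).

Every $\rho\ne\pi$ in the support of row $\pi$ satisfies $\hat g(\rho,p)\ge\hat g(\pi,p)+\lambda$. Also $\langle\rho-\pi,f\rangle\ge-\lambda$. Adding these inequalities and averaging over the row proves (ii). ∎

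### A.2 Auxiliary lemmas for proving Theorem 2

In Lemmas 7 and 9, expectations are conditional on the past and on $X_t$. We drop the index $t$ when one round is considered.

**Lemma 7 (Bias and variance).** *Let $\rho\le K\mu$ be a distribution, and let $\xi=\psi(\rho)-\hat g(\rho,p)$. Then*
$$|\eta\xi|\le\tfrac14,\qquad \eta\,\mathbb E\xi^2\le e(\rho,p),\qquad |\mathbb E\psi(\rho)-g^*(\rho,p)|\le4e(\rho,p)+3\kappa\beta.$$

*Proof.* Write $Q(a,b)=q(a)q(b)$ and $\hat Q(a,b)=\hat q(a)\hat q(b)$. By (7), these have the same support. On that support, $Q/\hat Q\le2$ and $|Q/\hat Q-1|\le3\kappa$. Put
$$\alpha(a,b)=\tfrac12[\rho(a)p(b)-\rho(b)p(a)],\qquad w(a,b)=\tfrac12[\rho(a)p(b)+\rho(b)p(a)].$$
Then $w$ is a probability distribution and $|\alpha|\le w$. On the support, $w/\hat Q\le v/2$. Since $\xi=(\alpha/\hat Q)(A,B)\,\bar R$, the truncation gives $|\eta\xi|\le1/4$.

Symmetry of $e$ and antisymmetry of $g^*-\hat g$ give
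$$\sum_{a,b}w\,e=e(\rho,p),\qquad \sum_{a,b}\alpha\,(g^*-\hat g)=(g^*-\hat g)(\rho,p). \tag{8}$$
Let $\mathbb E_{ab}$ denote expectation given $(A,B)=(a,b)$. On the support, Assumption 2 yields
$$\mathbb E_{ab}|R-\bar R|\le\min\{\sigma,2\eta v\sigma^2\}\le2e,\qquad \eta v\,\mathbb E_{ab}\bar R^2\le\min\{\sigma/2,\eta v\sigma^2\}\le e.$$
Therefore
$$\eta\,\mathbb E\xi^2=\sum_{Q>0}\frac Q{\hat Q}\,\frac{\eta\alpha^2}{\hat Q}\,\mathbb E_{ab}\bar R^2\le\sum_{Q>0}w\,\eta v\,\mathbb E_{ab}\bar R^2\le e(\rho,p).$$

For the bias, note that $\mathbb E\xi=\sum_{Q>0}\alpha\,(Q/\hat Q)\,\mathbb E_{ab}\bar R$. On the support,
$$\Big|\frac Q{\hat Q}\mathbb E_{ab}\bar R-(g^*-\hat g)\Big|\le2\,\mathbb E_{ab}|R-\bar R|+3\kappa\beta\le4e+3\kappa\beta.$$
Off the support, $|g^*-\hat g|\le\sigma=e$. Multiply by $|\alpha|\le w$, sum over pairs, and use (8). ∎

The next lemma is deterministic.

**Lemma 8 (Charges).** *For every prompt, round $t$ and response $a$:*

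*(i) $|d_t(a)|\le15\sigma$;*

*(ii) $\langle p_t,d_t\rangle\ge e_t(p_t,p_t)$;*

*(iii) $\displaystyle\sum_{s\le t}d_s(a)\le\sum_{\tau\le4t}\big(6\sigma\ell_\tau+26\,\eta_\tau\sigma^2K\tau\ell_\tau^3\big)$.*

*Proof.* The bracket in (4) lies in $[-5,7.5]$, which gives (i).

For (ii), fix a round in epoch $\tau$. The responses that are not heavy have $p$-mass at most $1/\tau$. Since $e\le\sigma$, the pairs containing a non-heavy or flagged response contribute at most $2\sigma[1/\tau+p(F)]$ to $e(p,p)$.

Let $G$ be the set of heavy, unflagged responses. For $a,b\in G$, we have $e(a,b)\le\sigma[h(a,b)+h(b,a)]$, where
$$h(a,b)=\min\{1,\ \epsilon_\tau\mu(a)r(b)/\hat q(a)\}.$$
Because $r\le m$ on $G$,
$$\sum_{a\in G}p(a)h(a,b)\le\min\Big\{1,\ \epsilon_\tau r(b)\sum_{a\in G}\mu(a)r(a)\Big\}\le c(b).$$
The pairs in $G\times G$ thus contribute at most $2\sigma\langle p,c\rangle$. In total,
$$e(p,p)\le2\sigma\big[1/\tau+p(F)+\langle p,c\rangle\big]=\langle p,d\rangle.$$

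For (iii), fix an epoch $\tau$ that has started by round $t$, so that $\tau\le2t$. Let $I$ be the set of its rounds up to $t$. Write $\ell=\ell_\tau$, $H=\epsilon_\tau\tau\ell$ and $S_s(a)=\sum_{i\le s}p_i(a)=s\,q_s(a)$.

**Step 1: the ratios.** Fix any response $b$. By (7), $r_s(b)\le\frac43\tau\,p_s(b)/S_s(b)$ for $s\in I$.

At the first round of $I$ in which $b$ is heavy, $p_s(b)/S_s(b)\le1$ and $S_s(b)\ge\mu(b)/\tau$. At all later rounds, $p_s(b)/S_s(b)\le\log[S_s(b)/S_{s-1}(b)]$. Since $S_s(b)\le\tau K\mu(b)$, telescoping gives
$$\sum_{s\in I}r_s(b)\le\tfrac43\tau\big[1+\log(K\tau^2)\big]\le\tau\ell. \tag{9}$$

**Step 2: the charges $c_s$.** Levels do not decrease within an epoch. Let $s'$ be the last round of $I$. By (9) and (3),
$$\sum_{s\in I}c_s(a)\le H\langle\mu,m_{s'}\rangle\le H+\sum_{s\in I}p_s(F_s). \tag{10}$$

**Step 3: the number of flags.** Let $n$ be the number of rounds of $I$ in which $a$ is flagged. Let $I^-$ be the whole preceding epoch, which is empty if $\tau=2$. We claim that
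$$n\le\ell+2\sum_{s\in I^-}u_s(a). \tag{11}$$
If $\tau=2$, then $n\le1\le\ell$. Assume $\tau\ge4$, and put $S=S_{\tau/2-1}(a)$.

Suppose first that $S>0$ and $n\ge1$. At a flagged round,
$$p_s(a)>m_s(a)\hat q_s(a)\ge m_s(a)\,\frac{3S}{4\tau}.$$
So (3) multiplies the level by at least $1+z$, where $z=3S/(4\tau H\mu(a))$. At the last flagged round, $(1+z)^{n-1}\le m_s(a)<r_s(a)\le2\tau$. Using $\log(1+z)\ge z/(1+z)$ and $\log(2\tau)\le\ell/3$, we obtain
$$n\le1+\frac\ell3\Big(1+\frac1z\Big)\le\ell+\frac\tau2\cdot\frac{\epsilon_\tau\ell^2\tau\mu(a)}S.$$
We also have $n\le\tau/2$. Hence in all cases, including $S=0$ and $n=0$,
$$n\le\ell+\frac\tau2\,\omega,\qquad\text{where}\quad \omega=\min\Big\{1,\frac{\epsilon_\tau\ell^2\tau\mu(a)}S\Big\}.$$

The preceding epoch has $\tau/4$ rounds. In each of them, (7) gives $\hat q_s(a)\le\frac32S/(\tau/4)=6S/\tau$. That epoch has index $\tau/2$, so
$$u_s(a)=\min\{1,\ 6\epsilon_\tau\ell^2\mu(a)/\hat q_s(a)\}\ge\omega.$$
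This proves (11).

**Step 4: the cost of the credits.** Separating the heavy responses from the others gives $\langle p_s,u_s\rangle\le1/\tau+6\epsilon_{2\tau}\ell_{2\tau}^2\langle\mu,r_s\rangle$. By (9),
$$\sum_{s\in I}\langle p_s,u_s\rangle\le\tfrac12+3\,(2\tau)\,\epsilon_{2\tau}\ell_{2\tau}^3. \tag{12}$$

**Step 5: summation.** Substituting (10)–(12) into (4) gives
$$\sum_{s\in I}\frac{d_s(a)}{2\sigma}\le\frac52+2\ell+H+12\,(2\tau)\,\epsilon_{2\tau}\ell_{2\tau}^3+4\sum_{s\in I^-}u_s(a)-4\sum_{s\in I}u_s(a).$$
Summed over epochs, the last two terms telescope to a nonpositive quantity. Finally, $\frac52+2\ell\le3\ell$ and $H\le\epsilon_\tau\tau\ell^3$. Since $\epsilon_\tau=\eta_\tau\sigma K$, part (iii) follows. ∎

**Lemma 9 (One round).** *Let $C_0=640000$. On every sample, $|\eta y(\pi)|\le1/2$ for all $\pi$, and $\sum_\pi W(\pi)y(\pi)\le0$. Moreover,*
$$g^*(\pi,p)\le\mathbb E\big[y(\pi)-2\eta y(\pi)^2\big]+8\langle\pi,d\rangle+C_0\eta\sigma^2+3\kappa\beta.$$

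*Proof.* Suppose that $\eta\sigma>1/1600$, so that $y=0$. Lemmas 1(i) and 8(i) give
$$g^*(\pi,p)-8\langle\pi,d\rangle\le251\sigma+120\sigma\le C_0\eta\sigma^2,$$
as required.

Now suppose that $\eta\sigma\le1/1600$. Linearity, the identity $\psi(p)=0$ and Lemma 8(ii) give
$$\sum_\pi W(\pi)y(\pi)=\psi(p)+8\big[e(p,p)-\langle p,d\rangle\big]\le0.$$

Put $\rho=\pi^\sharp$ and write $y(\pi)=y_0+\xi$, with $\xi$ as in Lemma 7. The term $y_0$ is determined by the past and the prompt. By Lemmas 1(i) and 8(i),
$$|y_0|\le250\sigma+8(\sigma+15\sigma)\le400\sigma.$$
Hence $|\eta y(\pi)|\le1/4+1/4$. Lemma 7 also gives
$$\mathbb Ey(\pi)\ge g^*(\rho,p)+4e(\rho,p)-8\langle\rho,d\rangle-3\kappa\beta,$$
$$2\eta\,\mathbb Ey(\pi)^2\le4\eta y_0^2+4\eta\,\mathbb E\xi^2\le C_0\eta\sigma^2+4e(\rho,p).$$
Subtracting,
$$\mathbb E\big[y(\pi)-2\eta y(\pi)^2\big]\ge g^*(\rho,p)-8\langle\rho,d\rangle-C_0\eta\sigma^2-3\kappa\beta.$$

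Apply Lemma 1(ii) to $f(a)=\sum_bp(b)(g^*-\hat g)(a,b)-8d(a)$, which satisfies $|f|\le121\sigma\le\lambda/2$. It shows that $g^*(\rho,p)-8\langle\rho,d\rangle\ge g^*(\pi,p)-8\langle\pi,d\rangle$, and the lemma follows. ∎

### A.3 Proof of Theorem 2

Fix a policy $\pi$ and an epoch $\tau$, and write $\eta=\eta_\tau$. By Lemma 9, the normalizing constant in (6) is at most one. The weight of $\pi$ starts at $1/N$ and never exceeds one. So for every $t$ in the epoch,
$$\prod_{s=\tau/2}^t\big(1+\eta y_s(\pi)\big)\le N. \tag{13}$$

Let $\mathbb E_s$ denote expectation given the rounds before $s$, so that it also averages over $X_s$. Put $D_s=\mathbb E_s[y_s(\pi)-2\eta y_s(\pi)^2]$. For $|z|\le1/2$, we have $(1+z)^{-1}\le1-z+2z^2$. Hence
$$\mathbb E_s\big[(1+\eta y_s(\pi))^{-1}\big]\le1-\eta D_s\le \exp(-\eta D_s).$$
It follows that $\prod_{s=\tau/2}^t\exp(\eta D_s)/(1+\eta y_s(\pi))$ is a nonnegative supermartingale with initial value one. By Ville's inequality, it stays below $N\tau/\delta$ throughout the epoch with probability at least $1-\delta/(N\tau)$. Together with (13), this gives
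$$\sum_{s=\tau/2}^tD_s\le\frac{\log(N^2\tau/\delta)}{\eta_\tau}\le\frac{2\Lambda_\tau}{\eta_\tau}. \tag{14}$$
Since $\sum_\tau1/\tau=1$, inequality (14) holds for all policies, epochs and rounds with probability at least $1-\delta$. We work on this event.

Average Lemma 9 over the prompt and sum over $s\le t$. By (1), the left side becomes $tM(\pi,q_t)$. The prompt distribution is the same in every round, so along the realized history
$$\sum_{s\le t}\mathbb E_X\langle\pi,d_s\rangle=\mathbb E_X\sum_a\pi(a|X)\sum_{s\le t}d_s(X,a).$$
Lemma 8(iii) bounds the inner sum. Using (14) and the Cauchy–Schwarz inequality, we obtain
$$tM(\pi,q_t)\le\sum_{\tau\le4t}\Big[\frac{2\Lambda_\tau}{\eta_\tau}+48\bar\sigma\ell_\tau+208\,\eta_\tau\bar\sigma^2K\tau\ell_\tau^3+C_0\eta_\tau\bar\sigma^2\tau\Big]+3t\|\kappa\|\|\beta\|.$$

By the choice of $\eta_\tau$, the bracket is at most $C\bar\sigma\sqrt{K\tau\ell_\tau^3\Lambda_\tau}$. This expression grows by a factor of at least $\sqrt2$ when $\tau$ doubles. The sum is therefore at most
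$$C\bar\sigma\sqrt{Kt\log^3(2Kt)\log(3Nt/\delta)}.$$
Dividing by $t$ gives the second branch of the minimum.

For the first branch, Lemma 1(i) gives $g^*(\pi,p_s)\le251\sigma$ on every prompt. Hence $\mathrm{Gap}(q_t)\le251\bar\sigma$ always. ∎

### A.4 Proofs of Corollaries 3, 4 and 5

In Corollary 3, we may take $\kappa(x)\beta(x)=0$ on every prompt. The proof of Theorem 2 produces the term $3\,\mathbb E[\kappa(X)\beta(X)]$ before Cauchy–Schwarz is applied, and this term vanishes.

In Corollary 4, the default inputs have $\kappa=0$ and $\bar\sigma=1$. Lemma 1 gives $p_t=\sum_\pi W_t(\pi)\pi$, so $q_t$ is a mixture of policies in $\Pi$. Apply Theorem 2 and sum over $t$.

For Corollary 5, let $\mathcal Y$ be the disjoint union of the two action sets. Represent $(\pi_1,\pi_2)$ by the policy $\frac12\pi_1+\frac12\pi_2$ on $\mathcal Y$. There are at most $N^2$ such policies. Assumption 1 holds with constant $K$ when $\mu$ is the equal mixture of the two uniform distributions.

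Let $g^*(x,a,b)$ be the mean payoff when $a$ belongs to player 1 and $b$ belongs to player 2. Extend it antisymmetrically, with value zero on two actions of the same player. Run DRSP with $\hat g=0$, $\sigma=\bar\sigma=1$ and $\hat q_t=q_t$. Its policies have the form $q_t=\frac12q_{1,t}+\frac12q_{2,t}$.

Play $(q_{1,t},q_{2,t})$ in the original game, and draw two independent fair player labels. If the labels differ, pass the played actions to DRSP in that order, with the appropriately signed payoff. If they agree, privately draw two actions of that player and pass feedback zero. This simulates the protocol of Section 3 exactly. Finally,
$$M(\pi,q_t)=\tfrac14\big[U(\pi_1,q_{2,t})-U(q_{1,t},\pi_2)\big],$$
so the duality gap equals $4\,\mathrm{Gap}(q_t)$. ∎

### A.5 Proof of Theorem 6

Take $d$ equally likely prompts and $K$ responses. Let $\Pi$ consist of all $K^d\le N$ deterministic policies. Let $\mu$ be uniform, $\hat g=0$ and $\sigma\equiv\bar\sigma$. Put $\gamma=\frac14\min\{1,\sqrt{Kd/t}\}$.

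For $\theta\in\{1,\dots,K\}^d$, let the feedback take the values $\pm\bar\sigma$ with mean
$$g^*(x,a,b)=\bar\sigma\gamma\,\big(\mathbb I\{a=\theta_x\}-\mathbb I\{b=\theta_x\}\big).$$
Assumptions 1 and 2 hold. Comparing with the policy $x\mapsto\theta_x$ gives
$$\mathrm{Gap}(q)\ge\frac{\bar\sigma\gamma}d\sum_x\big(1-q(\theta_x|x)\big). \tag{15}$$

Fix $x$ and the other coordinates of $\theta$. Let $\mathbb P_a$ be the law of the experiment when $\theta_x=a$. Let $\mathbb P_0$ be its law when all feedback on prompt $x$ is instead a fair sign times $\bar\sigma$. Let $n_a$ count the rounds on prompt $x$ that involve response $a$, so that $\sum_a\mathbb E_0n_a\le2t/d$.

The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le-\tfrac12\log(1-\gamma^2)\,\mathbb E_0n_a\le\gamma^2\,\mathbb E_0n_a.$$
By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_a\mathbb E_a\,q(a|x)\le\frac1K+\gamma\sqrt{\frac t{Kd}}\le\frac34.$$
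Averaging (15) over a uniform $\theta$ shows that some instance has $\mathbb E\,\mathrm{Gap}(q)\ge\bar\sigma\gamma/4$, which is the stated bound. ∎
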